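\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\PPAD}{\textup{\textsc{PPAD}}}
\newcommand{\PC}{\textup{\textsc{Pure-Circuit}}}
\newcommand{\Full}{\textup{\textsc{FullSolution}}}
\newcommand{\Part}{\textup{\textsc{PartialSolution}}}
\newcommand{\One}{\textup{\textsc{OneCoordinate}}}
\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\res}{res}

\title{Separating Product from Coupled Constraints in\\ Nonconvex-Nonconcave Min-Max Optimization on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex-nonconcave min-max optimization over the hypercube, with accuracy $\eps$ measured in $\ell_\infty$-norm. The objective is a sum of terms on a network of $n$ variables, with bounded first and second derivatives per variable. Bernasconi, Castiglioni, Celli and Farina showed that coupled constraints let such problems simulate variational inequalities at constant accuracy. We prove that product constraints, in contrast, force a strong form of locality. For every set of variables, one can compute values from the terms within distance $O(\eps^{-1}\log(n/\eps))$ of the set that extend to an $\eps$-solution, \emph{whatever the remaining terms are}. Values computed separately for far-apart sets extend simultaneously. No convexity or concavity is assumed.

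At constant accuracy this separates the two kinds of constraints in three ways. On bounded-degree networks whose branching points are at least a sufficiently large multiple of $\log n$ apart, the problem takes polynomial time with product constraints and is \PPAD-hard with coupled ones. On a planar grid, computing $99\%$ of the coordinates of a solution takes quasi-polynomial time with product constraints and is \PPAD-hard with coupled ones. On an $N\times N$ grid, a full solution can be found in time $2^{\widetilde O(\sqrt N)}$ with product constraints, while the coupled problem encodes \PC{} on $\Omega(N)$ nodes. The algorithms compute persistent homology, and their analysis adapts ideas from symplectic topology.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper is about the effect of constraints on the problem
\[
\min_{x}\ \max_{y}\ f(x,y)\qquad\text{s.t.}\quad (x,y)\in K\subseteq[0,1]^n,
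\]
where $f$ is smooth but need not be convex in $x$ or concave in $y$. The goal is an \emph{$\eps$-solution}: a feasible point at which a step of projected gradient descent-ascent moves every coordinate by at most $\eps$. We speak of \emph{product constraints} when $K$ is the whole cube, and of \emph{coupled constraints} when $K$ ties the two players together.

Daskalakis, Skoulakis and Zampetakis \cite{DSZ21} proved that the coupled problem is \PPAD-hard. Bernasconi, Castiglioni, Celli and Farina \cite{BCCF} found a simple reason. The constraint $\|x-y\|_\infty\le\Delta$ makes the players imitate one another, and the objective $(x-y)^\top F(x)$ then simulates the variational inequality (VI) of the vector field $F$. This simulation works coordinate by coordinate and at constant accuracy. It uses an objective that is linear in $y$, a case that is tractable under product constraints \cite{OLR21}.

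For general objectives the distinction has since appeared to vanish. The problem with product constraints is \PPAD-hard \cite{BC26}, even for quadratic polynomials \cite{BCCH26b,APSY26}, and it needs exponentially many queries \cite{BCCH26a}. However, the reduction of \cite{BC26} is indirect. It places copies of one hard problem inside every gate of a second one, and shows that one of the two gets solved. This leaves a basic question. Can imitation be obtained directly from a zero-sum objective, or does nonconvex-nonconcave min-max optimization have structure that general VIs lack and that algorithms can use?

We show that it has such structure, and that coupled constraints destroy it.

\subsection{Contributions and Implications}

We write the objective as a sum of terms, normalized so that the first and second derivatives involving any one variable add up to at most $1$. Two variables are adjacent if they share a term. Up to a constant factor, this is the regime of the constant inapproximability result of \cite{BCCF}. It includes two-team zero-sum polymatrix games with two actions and bounded degree.

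\paragraph{Locality.} Our main result says that a region of the network can commit to its part of a solution without seeing the rest of the instance.

\begin{theorem}[Informal version of Theorem~\ref{th:anchor}]
Consider a normalized instance with product constraints on any network, and let $R=\Theta(\eps^{-1}\log(n/\eps))$, with a suitable constant. For each set $A$ of variables, one can compute an assignment to $A$, called an \emph{anchor}, from the terms within distance $R$ of $A$. If $A_1,\dots,A_m$ are at pairwise distance more than $2R$, then a single $\eps$-solution agrees with all their anchors. The time needed is exponential, up to logarithmic factors, in the number of variables read.
\end{theorem}

In particular, a min-max problem with product constraints cannot implement a long \emph{wire}, that is, a gadget that forces a distant variable to copy an input bit in every solution. Wires are a basic component of reductions to general-sum games. Theorem~\ref{th:amplify} gives a companion bound that needs no network structure: objectives that differ by at most $\eta$ have $\eps$-solutions within $\ell_1$-distance $2\eta/\eps$ of each other, in any dimension.

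\paragraph{Algorithms and separations.} Anchors cut a network into pieces that can be solved separately. This gives the algorithms in Table~\ref{tab:summary}. We are not aware of an earlier separation of this kind that holds without a concavity assumption.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Network & Task & Product constraints & Coupled constraints\\
 & & (Theorem~\ref{th:algorithms}) & (Theorem~\ref{th:coupled})\\
\midrule
Long links & full solution & polynomial time & \PPAD-hard\\
Planar grid & one coordinate & constant time & $\Omega(n)$ queries\\
Planar grid & $99\%$ of the coordinates & quasi-polynomial time & \PPAD-hard\\
$N\times N$ grid & full solution & time $2^{\widetilde O(\sqrt N)}$ & encodes $\Omega(N)$-node \PC\\
\bottomrule
\end{tabular}
\caption{Results for normalized instances at a sufficiently small constant accuracy. The algorithms allow nonconvex-nonconcave objectives. The lower bounds hold for quadratic ones. The networks are defined in Section~\ref{sec:prelim}.}
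\label{tab:summary}
\end{table}

In the second and third rows, the output must be part of a point that satisfies \emph{all} $n$ equilibrium conditions. This is a much stronger requirement than satisfying most of them. In the last row, ordinary dynamic programming takes time $2^{O(N)}$. Matching our bound under coupled constraints would solve \PC{} on $m$ nodes in time $2^{\widetilde O(\sqrt m)}$.

\paragraph{What remains open.} We do not obtain a polynomial-time approximation scheme for full solutions on the grid. On expanders, the ball of radius $R$ is the whole network and anchors give no speedup.

\subsection{Overview of Techniques}

\paragraph{Weights.} Multiplying the terms by slowly varying positive weights changes the equilibrium conditions only slightly. We let the weights decay exponentially with the distance from $A$. The distant part of the instance then becomes tiny \emph{in value}, although its equilibrium conditions still have to be met.

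\paragraph{Certificates that depend only on values.} Under product constraints, a solution is forced by the topology of the sublevel sets of $f$, taken relative to the boundary of the max player's cube. We use the \emph{depth} of $f$, the longest time for which a homology class of these sets persists. Positive depth implies that a solution exists. Depth is stable under uniformly small changes of $f$, and a sum of independent problems is at least as deep as its shallowest summand.

\paragraph{Pinning variables.} An auxiliary variable can force the variables of $A$ into a small box. The key step is to show that, among exponentially many boxes, one can be enforced while keeping depth $\Omega(\eps^2/|A|^2)$. This inverse-polynomial bound is what makes a logarithmic radius sufficient.

\subsection{Further Related Work}

\paragraph{Locality in optimization and games.} Decay of sensitivity along a network is known under strong convexity or second-order regularity \cite{RT19,SAZ22}. Exponentially weighted potentials have been used for majority dynamics and graphical potential games \cite{GH00,BT16}, and our weights come from there. Those arguments rely on a potential that all agents improve, which min-max problems do not have. Our algorithms also use dynamic programming for graphical games \cite{KLS01,DP06} and the shifting technique \cite{HM85}.

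\paragraph{Topology.} The critical value that we use is the homological minimax of critical point theory \cite{Rab86}, in the form developed by Viterbo \cite{Vit92}. Depth is a variant of Usher's boundary depth \cite{Ush13}, and its behavior under sums is the K\"unneth formula for persistence \cite{PSS17}. The existence of a good box is modeled on the non-displaceable fiber theorem of Entov and Polterovich \cite{EP06}. Grouping a cover into a few families of disjoint sets follows \cite{Pol14}. Our proofs are finite-dimensional and do not invoke these theorems.

\paragraph{Hardness.} The lower bounds combine known tools: the imitation gadget of \cite{BCCF}, \PC{} \cite{DFHM22}, threshold games \cite{PP21}, and the use of erasure codes for partial solutions \cite{GHLP99}. The main novelty of this paper is on the side of product constraints.

\section{Preliminaries}\label{sec:prelim}

Let $V$ be a set of $n\ge2$ variables, and write $z=(x,y)\in[0,1]^V$. Put $\sigma_v=1$ if $v$ belongs to the min player and $\sigma_v=-1$ otherwise. Throughout, $\eps\in(0,1/2]$ is rational. For a function, $\|\cdot\|$ denotes the supremum norm on the cube.

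\paragraph{Objective function.} An instance is a sum $f=\sum_{e\in\mathcal E}f_e$, where $\mathcal E$ is a family of nonempty subsets of $V$. The \emph{term} $f_e$ is a $C^2$ function of the variables in $e$, and we may assume $f_e(0)=0$. The instance is \emph{normalized} if, for every $v\in V$,
\begin{equation}\label{eq:norm}
\sum_{e\ni v}\|\partial_vf_e\|\le1
\qquad\text{and}\qquad
\sum_{e\ni v}\sum_{u\in e}\|\partial_u\partial_vf_e\|\le1 .
\end{equation}
Distances refer to the graph that joins two variables when some $e\in\mathcal E$ contains both. We write $N_j(A)$ for the set of variables within distance $j$ of $A$.

\paragraph{Constraints.} Under product constraints, $K=[0,1]^V$. Under coupled constraints we use only the set of \cite{DSZ21,BCCF}: the variables come in pairs $(x_i,y_i)$, and $K$ is given by $|x_i-y_i|\le\Delta$ for all $i$.

\paragraph{Solutions.} For $z\in K$, let $I_v(z)$ be the interval of feasible values of $z_v$ when the other variables are fixed. The \emph{residual} at $v$ is
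\[
\res_v(z)=\bigl|z_v-\Pi_{I_v(z)}\bigl(z_v-\sigma_v\partial_vf(z)\bigr)\bigr|,
\]
where $\Pi$ denotes projection. A point $z\in K$ is an \emph{$\eps$-solution} if all residuals are at most $\eps$. This is the $\ell_\infty$ fixed-point notion of \cite{BCCF} with unit step size. For a normalized instance with product constraints,
\begin{equation}\label{eq:lip}
|\res_v(z)-\res_v(z')|\le3\|z-z'\|_\infty .
\end{equation}

\paragraph{Networks.} A \emph{layout} places the variables on the vertices of a host graph, at most $\kappa$ per vertex. Variables that share a term must lie on equal or adjacent vertices, and a coupled pair lies on one vertex. The layout is part of the input and $\kappa$ is a constant. We consider two kinds of host graph.
\begin{itemize}[nosep]
\item The \emph{$d$-dimensional grid of side $N$} is $[N]^d$, with sites adjacent when their $\ell_\infty$-distance is $1$. Here $d\ge2$ is a constant.
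\item A graph has \emph{links of length $\ell$} if its degrees are at most $\kappa$ and any two \emph{branching vertices} (those of degree at least $3$) are at distance at least $\ell$. Every graph of degree at most $\kappa$ has such a subdivision, so these graphs have unbounded treewidth.
\end{itemize}

\subsection{Problems of Interest}

An assignment to a subset of the variables is \emph{extendable} if some $\eps$-solution agrees with it.

\begin{problem}[\Full]
Given an instance and $\eps$, find an $\eps$-solution.
\end{problem}
\begin{problem}[\Part]
Given also $\delta\in(0,1)$, find an extendable assignment to at least $(1-\delta)n$ variables. The algorithm chooses which ones.
\end{problem}
\begin{problem}[\One]
Given an instance, $\eps$ and a variable $v$, find an extendable value for $v$.
\end{problem}

An algorithm can list the terms that contain a given variable. Running times count arithmetic operations and evaluations of a term or its gradient. For rational polynomials of bounded degree, the bit complexity is larger by a factor polynomial in the length of the numbers involved, and this length is polynomial in the input size and $1/\eps$.

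\section{Locality of Min-Max Optimization with Product Constraints}\label{sec:main}

This section states our results and explains the main argument. Appendix~\ref{app:top} develops the topological tools and Appendix~\ref{app:proofs} contains the proofs.

\paragraph{Anchors.} For a nonempty set $A\subseteq V$, call $B\in[2,n]$ a \emph{growth bound} for $A$ if $|N_j(A)|\le B\exp(\eps j/16)$ for all $j\ge0$. The choice $B=n$ is always valid. Define
\[
r(B)=\bigl\lceil 320\,\eps^{-1}\ln(B/\eps)\bigr\rceil .
\]

\begin{theorem}\label{th:anchor}
Consider a normalized instance with product constraints. There is a deterministic algorithm that takes $\eps$, a set $A$ and a growth bound $B$ for $A$, and outputs an \emph{anchor} $a\in[0,1]^A$ with the following properties.
\begin{enumerate}[label=\roman*),nosep]
\item The algorithm reads only the terms contained in $N_{r(B)}(A)$. It runs in time $(B/\eps)^{O(M)}$, where $M=|N_{r(B)}(A)|$.
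\item Let $A_1,\dots,A_m$ be at pairwise distance more than $2r(n)$, with anchors $a_1,\dots,a_m$. Then there is an $\eps$-solution $z$ such that $z|_{A_i}=a_i$ for every $i$.
\end{enumerate}
\end{theorem}

For $m=1$ and $B=n$, the same anchor therefore works for all normalized instances on $V$ that coincide near $A$. The next result limits the effect of a change even when all variables interact.

\begin{theorem}\label{th:amplify}
Let $f_0,f_1$ be $C^1$ objectives on $[0,1]^V$, with the same min and max variables and with product constraints. If $\|f_0-f_1\|\le\eta$, then there are $\eps$-solutions $z^0$ of $f_0$ and $z^1$ of $f_1$ such that $\|z^0-z^1\|_1\le2\eta/\eps$.
\end{theorem}

\paragraph{Algorithms.} Implicit constants below may depend on $\kappa$ and $d$.

\begin{theorem}\label{th:algorithms}
For normalized instances with product constraints, the following hold.
\begin{enumerate}[label=\roman*),nosep]
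\item On a $d$-dimensional grid, \One{} can be solved in time $\exp(O(\eps^{-d}\log^{d+1}(1/\eps)))$, independently of $n$.
\item On a $d$-dimensional grid, \Part{} can be solved in time $\exp\bigl((\eps^{-1}\delta^{-1}\log n)^{O(1)}\bigr)$.
\item There is an absolute constant $C$ such that, with links of length $\ell\ge C\eps^{-1}\log(n/\eps)$, \Full{} can be solved in time $\exp(O(\eps^{-1}\log^2(1/\eps)))$ times a polynomial in the input size.
\item On a $d$-dimensional grid of side $N$, \Full{} can be solved in time
\[
\exp\bigl(N^{(d-1)^2/d}\,(\eps^{-1}\log N)^{O(1)}\bigr).
\]
\end{enumerate}
\end{theorem}

\paragraph{Coupled constraints.} Each of these guarantees has a negative counterpart.

\begin{theorem}\label{th:coupled}
There are absolute constants $\kappa,\Delta,\eps_0>0$ for which the following hold at accuracy $\eps_0$, for normalized quadratic instances with coupled constraints.
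\begin{enumerate}[label=\roman*),nosep]
\item On a path, and hence on a grid, a deterministic algorithm for \One{} must read $\Omega(n)$ terms. Moreover, two instances can differ only in the linear terms of one pair, while any solution of one differs from any solution of the other by at least $0.9$ in every coordinate.
\item On a $2$-dimensional grid, \Part{} with $\delta=1/100$ is \PPAD-hard.
\item With links of length $\ell\ge\sqrt n$, \Full{} is \PPAD-hard.
\item \PC{} on $m$ nodes reduces in polynomial time to \Full{} on a $2$-dimensional grid of side $O(m)$.
\end{enumerate}
\end{theorem}

In part ii), hardness means that any valid output yields, in polynomial time, a solution of the \PPAD-complete instance we reduce from.

\subsection{High-Level Idea of the Proof: From Weights to Anchors}

\paragraph{A first attempt.} Suppose that we solve the instance restricted to a ball around $A$ and keep the values on $A$. This fails even for minimization. A local minimum can be fragile: a push at the boundary of the ball may start a cascade that reaches $A$. For minimization there is a simple repair. We weight the terms by roughly $(1-\eps)^{\text{distance from }A}$ and take a \emph{global} minimizer. The outside is then too light to pay for a change on $A$ against a weak restoring force.

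This repair has no direct analogue in our setting. A global min-max point need not be a solution at all. For $f=(x-y)^2$ it has $x=1/2$ and $y\in\{0,1\}$, whereas solutions have $x\approx y$.

\paragraph{Replacing the optimum by a homology class.} Let all variables, including those of the max player, flow downhill, and stop when a max variable leaves the cube. If there were no solution, such a flow would retract every sublevel set onto its part in the max player's boundary. A relative homology class of a sublevel set therefore certifies a solution. A class that persists while the level rises by $\gamma$ certifies a solution for every perturbation of size less than $\gamma/2$. The perturbation may involve any number of new min and max variables.

\paragraph{Switches.} Let $b_U\ge0$ be a bump function supported on a box $U$ of assignments to $A$. We add a variable $s\in[0,1]$ and the term $s(\nu-\beta b_U(z))$, where $0<\nu\ll\beta$. We let the flow leave the cube at $s=0$ but not at $s=1$. Outside $U$, decreasing $s$ is always a descent direction, so every critical point has $z|_A\in U$. If $\beta$ is small, $z$ is still an approximate solution of $f$. The price is that the new problem may have no critical point, so we must choose $U$ to have positive depth.

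\paragraph{Finding a deep box.} Lowering $f$ by $\beta$ everywhere lowers its critical value by $\beta$. We lower it in $|A|+1$ rounds. Each round uses the bumps of one shifted grid of boxes, so in some round the value drops by at least $\beta/(|A|+1)$. The bumps of one round have non-overlapping supports. A cut-and-paste argument shows that the drop is at most the \emph{maximum} of their depths, rather than the sum. Hence one box has inverse-polynomial depth.

\appendix

\section{Value and Depth}\label{app:top}

All homology has coefficients in $\mathbb F_2$. The first three lemmas are standard in substance. We include proofs because of the mixed boundary conditions.

\paragraph{Marked cubes.} A \emph{marked cube} is a cube $Q=[0,1]^p$ in which every facet is declared a \emph{wall} or an \emph{exit}. We write $E$ for the union of the exits. We use three kinds of coordinate:
\begin{itemize}[nosep]
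\item a \emph{min} coordinate has two walls;
\item a \emph{max} coordinate has two exits;
\item a \emph{switch} has an exit at $0$ and a wall at $1$.
\end{itemize}
A vector is \emph{admissible} at $z\in Q$ if it points weakly inward at each wall containing $z$ and weakly outward at each exit containing $z$. A point $z$ is \emph{critical} for a $C^1$ function $G$ if $\langle\nabla G(z),\xi\rangle\ge0$ for all $\xi$ admissible at $z$. By testing coordinate directions, we see that a critical point satisfies
\begin{align}
z_v&=\Pi_{[0,1]}\bigl(z_v-c\,\sigma_v\partial_vG(z)\bigr) &&\text{for each min or max coordinate $v$ and each $c>0$},\label{eq:crit}\\
\partial_sG(z)&\le0 &&\text{for each switch $s$}.\label{eq:switch}
\end{align}

\paragraph{Two invariants.} For continuous $G:Q\to\mathbb R$, let $H^t(G)=H_*(\{G\le t\},\{G\le t\}\cap E)$. Inclusions induce maps $H^t(G)\to H^{t+\tau}(G)$ for $\tau\ge0$. Define
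\[
\depth(G)=\sup\{\tau\ge0:\ H^t(G)\to H^{t+\tau}(G)\text{ is nonzero for some }t\},
\]
with $\sup\emptyset=0$. If $Q$ has a switch, then $H_*(Q,E)=0$ and all depths are finite. If $Q$ has no switch, then $H_*(Q,E)$ is one-dimensional and all depths are infinite. In that case we also define
\[
\val(G)=\inf\{t:\ H^t(G)\to H_*(Q,E)\text{ is nonzero}\}.
\]
This number is finite and monotone in $G$, and $\val(G+c)=\val(G)+c$ for constants $c$. Hence $|\val(G)-\val(G')|\le\|G-G'\|$.

\begin{lemma}[Existence]\label{lem:exist}
If $G$ is $C^1$ and $\depth(G)>0$, then $G$ has a critical point.
\end{lemma}
\begin{proof}
We follow Wa\.zewski's retraction argument \cite{Con78}. Suppose that there is no critical point. Each $z$ has an admissible vector along which $G$ strictly decreases. This vector remains admissible and descending near $z$, since nearby points lie on no additional facets. A partition of unity gives a smooth admissible field $\xi$ with $\langle\nabla G,\xi\rangle<0$ on $Q$. After adding a small affine field, we may assume that $\xi$ points strictly inward at walls and strictly outward at exits, and that $\langle\nabla G,\xi\rangle\le-c<0$ on $Q$.

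A trajectory of $\xi$ stays in $Q$ until it hits $E$. It does so in bounded time because $G$ is bounded. The hitting time is lower semicontinuous because $E$ is closed. It is upper semicontinuous because a trajectory leaves $Q$ immediately at a point of $E$. Flowing up to the hitting time is thus a deformation retraction of $\{G\le t\}$ onto $\{G\le t\}\cap E$. Therefore $H^t(G)=0$ for every $t$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
For continuous $G,G'$ on the same marked cube, $\depth(G')\ge\depth(G)-2\|G-G'\|$.
\end{lemma}
\begin{proof}
Let $\eta=\|G-G'\|$ and $\tau\ge2\eta$. The map $H^t(G)\to H^{t+\tau}(G)$ factors through $H^{t+\eta}(G')\to H^{t+\tau-\eta}(G')$.
\end{proof}

\paragraph{Discretization.} Subdivide $Q$ into a cubical complex of mesh $h$, where $1/h$ is an integer. The \emph{level} of a cell is the maximum of $G$ over its vertices. The level of a chain is the largest level of its cells. The cells not contained in $E$ form a basis of the relative chain complex, which is filtered by level. Define $\depth_h(G)$ and $\val_h(G)$ as above, using this filtration.

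Let $\omega$ be the largest oscillation of $G$ on a cell. The cells of level at most $t$ lie in $\{G\le t+\omega\}$, and $\{G\le t\}$ is covered by cells of level at most $t+\omega$. The factorization in Lemma~\ref{lem:stable} then shows that
\begin{equation}\label{eq:disc}
\depth_h(G)\text{ is within }2\omega\text{ of }\depth(G),\qquad \val_h(G)\text{ is within }\omega\text{ of }\val(G).
\end{equation}

We use the following normal form \cite{Bar94,ZC05}. A finite filtered chain complex over a field is a direct sum, as a filtered complex, of pieces of two kinds. The first is a single cycle $p$, and has \emph{length} $\infty$. The second is a pair $p,q$ with $\partial q=p$, and its length is the level of $q$ minus the level of $p$. Gaussian elimination finds this decomposition in time polynomial in the number of cells. It follows that $\depth_h(G)$ is the largest length, and that every relative cycle of level at most $t$ bounds a chain of level at most $t+\depth_h(G)$ when this depth is finite.

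\begin{lemma}[Independent sums]\label{lem:sum}
Let $G,G'$ be continuous functions on marked cubes $Q,Q'$. The function $G(z)+G'(z')$ on $Q\times Q'$ has depth at least $\min\{\depth(G),\depth(G')\}$.
\end{lemma}
\begin{proof}
At mesh $h$, the relative complex of $Q\times Q'$ is the tensor product of the two relative complexes, and levels add. Choose a longest piece in each factor, with cycles $p,p'$ and lengths $L,L'$. Their tensor product is a direct summand. In it, a chain bounding $p\otimes p'$ must contain $q\otimes p'$ or $p\otimes q'$, if these exist. The levels of these elements exceed that of $p\otimes p'$ by $L$ and $L'$. So the discrete depth is at least $\min\{L,L'\}$. Let $h\to0$ and apply \eqref{eq:disc}.
\end{proof}

In particular, adding min or max coordinates on which a function does not depend cannot decrease its depth.

\begin{lemma}[Splitting]\label{lem:split}
Let $Q$ have no switch and let $F:Q\to\mathbb R$ be continuous. Let $\mathcal U$ be a finite tiling of $Q$ by closed axis-parallel boxes with rational corners. For each $U\in\mathcal U$, let $\phi_U:Q\to\mathbb R$ be continuous and vanish on every other box. Put $G_U(z,s)=F(z)-s\phi_U(z)$, where $s$ is a switch. Then
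\[
\val(F)-\val\Bigl(F-\sum_{U}\phi_U\Bigr)\le\max_{U}\depth(G_U).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:disc}, it suffices to prove the discrete inequality for every mesh that refines $\mathcal U$. Write $I=[0,1]$, $t=\val_h(F-\sum_U\phi_U)$ and $\tau=\max_U\depth_h(G_U)$. We take chains in $Q$ modulo $E$, and chains in $Q\times I$ modulo $E\times I$.

Let $c$ be a cycle that generates $H_*(Q,E)$ and has level $t$ for $F-\sum_U\phi_U$. Assign each of its cells to one box containing it. This gives $c=\sum_Uc_U$. Since $\partial c=0$, each cell of $\partial c_U$ also lies in another box, so all the functions $\phi_{U'}$ vanish on it. Consequently
\[
\hat c_U=c_U\times\{1\}+(\partial c_U)\times I
\]
has level at most $t$ for $G_U$. Its boundary is $(\partial c_U)\times\{0\}$, which lies in the exit of the switch. Thus $\hat c_U$ is a relative cycle of the marked cube $Q\times I$, and it bounds there at level at most $t+\tau$. In other words, there are chains $D_U$ and $c'_U$ such that
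\[
\partial D_U=\hat c_U+c'_U\times\{0\},
\]
and $D_U$ has level at most $t+\tau$ for $G_U$. The cells of $c'_U\times\{0\}$ are faces of cells of $D_U$, and $G_U(\cdot,0)=F$. So $c'_U$ has level at most $t+\tau$ for $F$.

Let $c'=\sum_Uc'_U$. Summing over $U$ gives $\partial\sum_UD_U=c\times\{1\}+c'\times\{0\}$. Projecting to $Q$ shows that $c'$ is a cycle homologous to $c$. Hence $\val_h(F)\le t+\tau$.
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:anchor}}

\paragraph{Parameters.} Let $k=|A|\le B$ and $r=r(B)$. Set
\[
\lambda=1-\frac\eps8,\qquad \rho=\frac1{\lceil4/\eps\rceil},\qquad g=\frac{\rho}{k+1},\qquad \beta=\frac{\eps g}{24},\qquad \gamma=\frac{\beta}{k+1}.
\]
Since $\eps/5\le\rho\le\eps/4$, we have
\begin{equation}\label{eq:gamma}
\gamma\ge\frac{\eps^2}{480B^2}.
\end{equation}
For $v\in N_r(A)$ let $w_v=\lambda^{\dist(v,A)}$, and let $w_e=\min_{v\in e}w_v$. The \emph{core objective} is
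\[
F^A=\sum_{e\subseteq N_r(A)}w_ef_e .
\]
It is a function on $[0,1]^{N_r(A)}$, where each coordinate is marked min or max according to its owner.

\paragraph{Bumps.} Let $\chi(u)=3u^2-2u^3$ and $\psi(t)=\chi(\min\{1,2\dist(t,\rho\Z)/g\})$. The function $\psi$ is $C^1$, takes values in $[0,1]$, and satisfies $|\psi'|\le3/g$. Both $\psi$ and $\psi'$ vanish on $\rho\Z$, and $\psi=1$ at distance at least $g/2$ from $\rho\Z$. For $j=0,\dots,k$, put
\[
b_j(z)=\prod_{v\in A}\psi(z_v-jg).
\]
A real number is at distance less than $g/2$ from at most one of the $k+1$ sets $jg+\rho\Z$. As $A$ has only $k$ variables, at each point some $b_j$ equals $1$. Also, for each $v$, at most one derivative $\partial_vb_j$ is nonzero. Therefore
\begin{equation}\label{eq:bumps}
\sum_{j=0}^kb_j\ge1\qquad\text{and}\qquad\sum_{j=0}^k|\partial_vb_j|\le\frac3g\quad\text{for all }v\in A.
\end{equation}
The hyperplanes $z_v\in jg+\rho\Z$, for $v\in A$, cut the cube into a tiling $\mathcal U_j$. For $U\in\mathcal U_j$, let $b_U$ equal $b_j$ on $U$ and $0$ elsewhere. This function is $C^1$ and vanishes on all other boxes. With a switch $s$, define
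\[
T_{j,U}(z,s)=-\beta\Bigl(\sum_{l<j}b_l(z)+s\,b_U(z)\Bigr).
\]
It depends only on $z|_A$ and $s$. By \eqref{eq:bumps},
\begin{equation}\label{eq:tilt}
|\partial_vT_{j,U}|\le3\beta/g=\eps/8\qquad\text{for all }v\in A.
\end{equation}

\begin{lemma}\label{lem:deep}
There are $j$ and $U\in\mathcal U_j$ such that $\depth(F^A+T_{j,U})\ge\gamma$.
\end{lemma}
\begin{proof}
Let $F_j=F^A-\beta\sum_{l<j}b_l$ for $j=0,\dots,k+1$. By \eqref{eq:bumps}, $F_{k+1}\le F_0-\beta$, so $\val(F_0)-\val(F_{k+1})\ge\beta$. Hence $\val(F_j)-\val(F_{j+1})\ge\gamma$ for some $j\le k$. Apply Lemma~\ref{lem:split} to $F_j$, the tiling $\mathcal U_j$ and the functions $\phi_U=\beta b_U$.
\end{proof}

\paragraph{The algorithm.} For every pair $(j,U)$, compute $\depth(F^A+T_{j,U})$ to within $\gamma/8$ by discretization. Select the first pair with the largest estimate, and call its function $T^A$. Output the $A$-coordinates of the lowest corner of $U$. By Lemma~\ref{lem:deep},
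\begin{equation}\label{eq:certificate}
\depth(F^A+T^A)\ge3\gamma/4 .
\end{equation}

Each function $F^A+T_{j,U}$ has $M+1$ variables, and its partial derivatives are at most $2$ in absolute value. By \eqref{eq:disc}, a mesh $h\le\gamma/(32(M+1))$ suffices. The growth bound gives $M\le(B/\eps)^{O(1)}$. So the complex has $(2/h+1)^{M+1}=(B/\eps)^{O(M)}$ cells. There are at most $(k+1)(1/\rho+1)^k$ pairs $(j,U)$. This proves part i).

\paragraph{Global weights.} We turn to part ii). Let $R=r(n)$ and $V_i=N_R(A_i)$. The sets $V_i$ are disjoint. We write $B_i,r_i,\beta_i,\gamma_i,U_i$ for the data associated with $A_i$, and note that $r_i\le R$. For all $v\in V$ and $e\in\mathcal E$, set
\[
w_v=\lambda^{\min\{R,\ \dist(v,A_1\cup\dots\cup A_m)\}},\qquad w_e=\min_{v\in e}w_v,\qquad F=\sum_{e\in\mathcal E}w_ef_e .
\]
These weights agree with those used in each core objective. For $v\in e$ we have $\lambda w_v\le w_e\le w_v$. By \eqref{eq:norm},
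\begin{equation}\label{eq:weights}
\bigl|\partial_vF/w_v-\partial_vf\bigr|\le\eps/8 .
\end{equation}
Moreover, $\|f_e\|\le\sum_{v\in e}\|\partial_vf_e\|$ because $f_e(0)=0$. So any family of terms whose variables all lie in a set $S$ satisfies
\begin{equation}\label{eq:mass}
\sum_ew_e\|f_e\|\le\sum_{v\in S}w_v .
\end{equation}

\paragraph{From a core to its neighborhood.} Introduce a switch $s_i$ for each $i$, and define
\[
\Phi_i=\sum_{e\subseteq V_i}w_ef_e+T^{A_i}(z,s_i)+\frac{\gamma_i}{16}s_i
\]
on $[0,1]^{V_i}\times[0,1]$. Consider a term contained in $V_i$ but not in $N_{r_i}(A_i)$. All its variables are at distance at least $r_i$ from $A_i$. We have $\exp(\eps/16)\le\lambda^{-1/2}$ and $1-\sqrt\lambda\ge\eps/16$. By \eqref{eq:mass}, these terms have total weighted size at most
\[
\sum_{j\ge r_i}|N_j(A_i)|\lambda^j\le B_i\sum_{j\ge r_i}\lambda^{j/2}\le\frac{16B_i}{\eps}\Bigl(\frac{\eps}{B_i}\Bigr)^{20}\le\frac{\gamma_i}{16}.
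\]
The last step uses \eqref{eq:gamma} and $(\eps/B_i)^{17}\le2^{-17}<1/(256\cdot480)$.

By Lemma~\ref{lem:sum}, inequality \eqref{eq:certificate} remains true when we add the other coordinates of $V_i$. The resulting function differs from $\Phi_i$ by at most $\gamma_i/8$. Lemma~\ref{lem:stable} gives $\depth(\Phi_i)\ge\gamma_i/2$.

\paragraph{Gluing the neighborhoods.} The functions $\Phi_i$ use disjoint sets of variables. By Lemma~\ref{lem:sum} and \eqref{eq:gamma}, their sum, viewed on $[0,1]^V\times[0,1]^m$, has depth at least $\eps^2/(960n^2)$. Now let
\[
\Phi=F+\sum_{i=1}^m\Bigl(T^{A_i}(z,s_i)+\frac{\gamma_i}{16}s_i\Bigr).
\]
The difference $\Phi-\sum_i\Phi_i$ consists of the terms contained in no $V_i$. All variables of such a term have weight $\lambda^R$. By \eqref{eq:mass},
\[
\Bigl\|\Phi-\sum_i\Phi_i\Bigr\|\le n\lambda^R\le n\Bigl(\frac\eps n\Bigr)^{40}<\frac{\eps^2}{1920n^2}.
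\]
Thus $\depth(\Phi)>0$ by Lemma~\ref{lem:stable}, and $\Phi$ has a critical point $(z,s)$ by Lemma~\ref{lem:exist}.

\paragraph{From the critical point to a solution.} By \eqref{eq:switch}, $\gamma_i/16-\beta_ib_{U_i}(z)\le0$ for every $i$. So $b_{U_i}(z)>0$, and $z|_{A_i}$ is within $\rho$ of $a_i$ in $\ell_\infty$-norm.

Variables in $A_i$ have weight $1$. Hence \eqref{eq:tilt} and \eqref{eq:weights} give $|\partial_v\Phi/w_v-\partial_vf|\le\eps/4$ for every $v\in V$. Apply \eqref{eq:crit} with $c=1/w_v$. Since projection is nonexpansive, $\res_v(z)\le\eps/4$. Finally, replace $z|_{A_i}$ by $a_i$ for every $i$. By \eqref{eq:lip}, all residuals are then at most $\eps/4+3\rho\le\eps$. \qed

\subsection{Proof of Theorem~\ref{th:amplify}}

Let $S_0,S_1$ be the sets of $\eps$-solutions of $f_0,f_1$. They are compact, and they are nonempty by Lemma~\ref{lem:exist}. Let $D>0$ be smaller than their $\ell_1$-distance. It suffices to show that $\eps D\le2\eta$.

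For a small $\theta>0$, mollify the function $\eps\min\{D,\max\{0,\dist_1(\cdot,S_0)-\theta\}\}$ at a sufficiently small scale. We obtain a smooth function $\phi$ such that $\phi=0$ on $S_0$, $\phi=\eps D$ on $S_1$, and $|\partial_v\phi|\le\eps$ for all $v$.

Let $\nu>0$, and suppose that $f_0-s\phi+\nu s$ has a critical point $(z,s)$, where $s$ is a switch. Then $z\in S_0$ by \eqref{eq:crit}, while $\phi(z)\ge\nu$ by \eqref{eq:switch}. This is impossible, so the depth is zero by Lemma~\ref{lem:exist}. Letting $\nu\to0$ in Lemma~\ref{lem:stable} gives $\depth(f_0-s\phi)=0$. Lemma~\ref{lem:split}, with a single box, yields $\val(f_0)\le\val(f_0-\phi)$.

The same reasoning applies to $(f_1-\phi)-s(\eps D-\phi)$, whose gradient in $z$ is $\nabla f_1-(1-s)\nabla\phi$. It yields $\val(f_1-\phi)\le\val(f_1)-\eps D$. Therefore
\[
\val(f_0)\le\val(f_0-\phi)\le\val(f_1-\phi)+\eta\le\val(f_1)-\eps D+\eta\le\val(f_0)-\eps D+2\eta .
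\]
This proves the claim. \qed

\subsection{Proof of Theorem~\ref{th:algorithms}}

The distance between two variables is at least the distance between their positions in the host graph. We write $W=2r(n)+1$.

\paragraph{Part i).} For $A=\{v\}$ we have $|N_j(A)|\le\kappa(2j+1)^d$. So $A$ has a growth bound $B=O(\eps^{-d})$, and then $M=O(\eps^{-d}\log^d(1/\eps))$. Apply Theorem~\ref{th:anchor} with $m=1$.

\paragraph{Part ii).} Let $L=\lceil dW/\delta\rceil$. For $t\in\{0,\dots,L-1\}$, discard each site that has a coordinate congruent modulo $L$ to one of $t,\dots,t+W-1$. On average over $t$, at most $\delta n$ variables are discarded. Choose the best $t$. The remaining variables fall into blocks of side less than $L$, at pairwise distance more than $W$. Compute an anchor for each nonempty block, with $B=n$. Each computation has $M=O(L^d)$ and takes time $(n/\eps)^{O(L^d)}$. By Theorem~\ref{th:anchor}, the union of the anchors is extendable.

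\paragraph{Completing anchors.} In the last two parts we compute anchors at accuracy $\eps/2$, and $r$ and $W$ refer to that accuracy. We fix the anchored variables and restrict the others to multiples of $1/\lceil6/\eps\rceil$. The conditions $\res_v\le\eps$ form a constraint satisfaction problem. It is satisfiable by Theorem~\ref{th:anchor} and \eqref{eq:lip}. The constraint of $v$ involves only variables at the position of $v$ or at adjacent positions. Given a tree decomposition of width $w$ of the constraint graph on the free variables, dynamic programming finds a solution in time $(1/\eps)^{O(w+1)}$ times a polynomial.

\paragraph{Part iii).} For each branching vertex, let $A_i$ consist of the variables at that vertex and at its neighbors, omitting empty sets. These sets are at pairwise distance at least $\ell-2\ge W$, if $C$ is large enough. For $j<\ell$ we have $|N_j(A_i)|\le\kappa(1+\kappa(j+1))$. For $j\ge\ell$ we have $|N_j(A_i)|\le n\le\exp(\eps j/32)$. Thus there is a growth bound $B=O(1/\eps)$, with $M=O(\eps^{-1}\log(1/\eps))$. Each anchor takes time $\exp(O(\eps^{-1}\log^2(1/\eps)))$.

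The constraints at branching vertices involve no free variable. After the branching vertices are removed, the host graph is a union of paths and cycles. The free variables of each remaining constraint lie on at most three consecutive vertices. This gives a tree decomposition of width $O(\kappa)$.

\paragraph{Part iv).} Let $L=\max\{3W,\lceil N^{(d-1)/d}\rceil\}$. If $L>N$, then $N<3W$ and exhaustive search is fast enough. Assume $L\le N$.

A \emph{slab} is a set of sites of the form $\{p:p_i\in\{jL,jL+1\}\}$. From each slab, keep the sites whose other coordinates are all at distance more than $W$ from $L\Z$. These sites form boxes, which we call \emph{plates}. Distinct plates are at distance at least $W$, whether they are parallel or orthogonal. Anchor the variables of each plate, with $B=n$. Each computation has $M=O(L^{d-1}W)$.

A constraint spans at most three consecutive layers of sites. So any two consecutive layers separate the constraint graph. A slab contains only $O(N^{d-1}W/L)$ free variables. Split the grid recursively along median slabs until the pieces have side $O(L)$. Then continue along median pairs of layers, each of which contains $O(L^{d-1})$ variables of its piece. The recursion has depth $O(\log N)$. Taking as bags the unions of the separators along paths from the root gives a tree decomposition of width
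\[
O\bigl((N^{d-1}W/L+L^{d-1})\log N\bigr).
\]
Both this width and $M$ are at most $N^{(d-1)^2/d}(\eps^{-1}\log N)^{O(1)}$. \qed

\subsection{Proof of Theorem~\ref{th:coupled}}

\paragraph{Threshold networks.} Fix $\tau=1/100$. In a \emph{threshold network}, each node $v$ has an affine form $L_v(x)$ that reads at most two other nodes. All coefficients, including the constant, lie in $[-1,1]$. Each node is read by at most four others. A point $x$ with coordinates in $[0,1]$ \emph{solves} the network if, for every $v$,
\[
L_v(x)>\tau\ \Rightarrow\ x_v\ge1-\tau,\qquad L_v(x)<-\tau\ \Rightarrow\ x_v\le\tau .
\]
The next lemma is the imitation gadget of \cite{BCCF}, specialized to these networks.

\begin{lemma}\label{lem:imitate}
Let $\Delta=1/800$, $\eps_0=1/2500$ and $f(x,y)=\frac1{12}\sum_v(y_v-x_v)L_v(x)$. With terms obtained by grouping monomials by their support, $f$ is normalized. If $(x,y)$ is an $\eps_0$-solution under coupled constraints, then $x$ solves the network.
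\end{lemma}
\begin{proof}
Each variable occurs in at most $11$ monomials. They are multilinear, with coefficients of size at most $1/12$. This gives \eqref{eq:norm}.

Suppose that $L_v(x)>\tau$. Then $\partial_{y_v}f>\tau/12>\eps_0$ and $-\partial_{x_v}f>(\tau-4\Delta)/12>\eps_0$. So both variables are within $\eps_0$ of the upper ends of their feasible intervals:
\[
x_v\ge\min\{1,y_v+\Delta\}-\eps_0,\qquad y_v\ge\min\{1,x_v+\Delta\}-\eps_0 .
\]
Their minimum $\mu$ satisfies $\mu\ge\min\{1,\mu+\Delta\}-\eps_0$. As $\eps_0<\Delta$, we get $\mu\ge1-\eps_0\ge1-\tau$. The case $L_v(x)<-\tau$ is symmetric.
\end{proof}

A layout of the nodes gives a layout of the pairs $(x_v,y_v)$. It therefore suffices to construct threshold networks.

\paragraph{Gates.} A node \emph{holds} $0$ if $x_v\le0.01$ and holds $1$ if $x_v\ge0.99$. It is \emph{low} if $x_v\le0.06$ and \emph{high} if $x_v\ge0.94$. We use the following forms, where \textsc{Purify} has two output nodes:
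\[
\textsc{Copy}:\ x_u-\tfrac12,\qquad
\textsc{Not}:\ \tfrac12-x_u,\qquad
\textsc{Nor}:\ \tfrac12-x_u-x_{u'},\qquad
\textsc{Purify}:\ x_u-\tfrac13,\ \ x_u-\tfrac23 .
\]
If each input is low or high, the outputs hold the correct bits, with \textsc{Purify} producing two copies. One high input suffices to make \textsc{Nor} hold $0$. For any input, one of the two forms of \textsc{Purify} has absolute value at least $1/6$, so one output holds a bit.

An instance of \PC{} consists of \textsc{Nor} and \textsc{Purify} gates, with each node the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node. A \textsc{Nor} gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A \textsc{Purify} gate must have at least one output in $\{0,1\}$, and must copy a Boolean input to both outputs. This problem is \PPAD-complete \cite[Theorem~2.1]{DFHM22}.

We implement each gate by a \emph{cluster}, which has one \textsc{Copy} node for each input, followed by the output nodes. Trees of \textsc{Copy} gates reduce the fan-out to two. A connection between clusters may be a chain of \textsc{Copy} nodes of any length. An instance of \PC{} on $m$ nodes gives $O(m)$ clusters. In any solution of the network, the bits held by the output nodes, with $\bot$ elsewhere, solve the instance.

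\paragraph{Part i).} Take a chain that starts at a node with constant form $\pm1/2$ and continues with \textsc{Copy} nodes. Changing the sign flips the bit held by every node, which proves the second claim. Now let each later node be either \textsc{Copy} or \textsc{Not}. Changing any one of them flips the last bit. An algorithm that outputs an extendable value for the last node must therefore read a term of every gate.

\paragraph{Parts iii) and iv).} For part iii), place each cluster on one vertex and make each connection a path of length $\ell$. Then $n=O(m\ell)$, so $\ell\ge\sqrt n$ once $\ell$ is a large enough multiple of $m$.

For part iv), place cluster $i$ at site $(i,i)$. Route a connection from cluster $i$ to cluster $j$ along row $i$ and then along column $j$. Each cluster has $O(1)$ connections, so each site receives $O(1)$ nodes. The grid has side $O(m)$.

\paragraph{Part ii).} We first obtain a Boolean string that encodes a solution. For each of the $m$ circuit nodes $v$, add to its cluster two \emph{read-out} nodes with forms $x_v-0.05$ and $x_v-0.95$. A \emph{completion} is a string in $\{0,1\}^{2m}$ that agrees with every read-out node that holds a bit. Decode $v$ as $0$ if its two bits are $00$, as $1$ if they are $11$, and as $\bot$ otherwise. A node decoded as $0$ is low, a node decoded as $1$ is high, and a node that holds a bit is decoded as that bit. By the properties of the gates, every completion decodes to a solution of \PC.

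Attach to each read-out node a binary tree of \textsc{Purify} gates with $4m$ leaves. In each tree, at most one leaf fails to hold a bit. If the root holds a bit, all leaves hold that bit. For $j\in[4m]$, let the $j$-th \emph{string} consist of the $j$-th leaves of all $2m$ trees. At least half of these strings hold bits in all positions. We call them \emph{good}. Each good string is a completion.

Feed each string to a Boolean circuit that encodes it by a binary linear code of polynomial length and relative distance at least $1/4$. A Reed--Solomon code concatenated with the Hadamard code suffices. Lay out all clusters as in part iv). Attach to each output of an encoder a \emph{tail} of \textsc{Copy} nodes that runs along its row. Give all tails the same polynomial length, large enough that they contain at least half of all variables.

Consider an extendable assignment that omits at most $n/100$ variables, and fix a solution extending it. Call a tail \emph{lost} if all its variables are omitted. At most $1/50$ of the tails are lost. Hence some good string loses at most $1/25$ of its tails. Each of its other tails reveals the correct code bit, because all variables of that tail are within $\tau+\Delta$ of the bit. Since $1/25<1/4$, solving a linear system recovers the string. We try this for all $4m$ strings and test each result against the \PC{} instance. At least one test succeeds. \qed

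\end{document}
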